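\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\N{\mathcal{N}}
\def\t{{\scriptscriptstyle\top}}
\def\eps{\epsilon}
\def\wt{\widetilde}
\newcommand\TV{\operatorname{TV}}
\newcommand\KL{\operatorname{KL}}
\newcommand\Var{\operatorname{Var}}
\newcommand\Aut{\operatorname{Aut}}
\newcommand\diag{\operatorname{diag}}
\newcommand\tr{\operatorname{tr}}
\newcommand\dv{\operatorname{div}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Spherical Gaussian mixtures with fewer samples than dimensions:\\ tree moments and exact limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines what can be learned about a mixture of spherical Gaussians in $\R^d$, up to rotation, from $n\le d^{1-\eps}$ samples. For any two mixtures with unit variance and boundedly many bounded means, the optimal testing error is given, up to $o(1)$, by an explicit formula in contractions of the moment tensors along trees. The lower bound holds against all tests and needs no separation or non-degeneracy. It follows that every polynomially sublinear threshold for estimating a continuous invariant of the mixture has the form $d^{1-1/t}$ for an integer $t$. The weights of a generic two-component mixture have threshold $d^{3/4}$. For $k$ generic components, $t\sim\log_\alpha k$ for the weights and $t\sim2\log_\alpha k$ for the weights together with the Gram matrix of the means, where $\alpha=2.955\ldots$ is Otter's constant.
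\end{abstract}

\section{Introduction}

\citet{HK13} showed that a mixture of spherical Gaussians with linearly independent means can be recovered from three moments, using a sample size linear in the dimension $d$. For the means this cannot be improved, even if the labels are revealed. Their estimator computes the mixing weights from the estimated means. But there are only $k$ weights, whatever the dimension. This work asks whether they too require $d$ samples, and more generally what can be learned about a mixture long before any of its means can be located.

The setting is that of the finite sample theorem of \citet{HK13}, with the common variance scaled to one. We observe $n$ independent copies of
\[
x:=\mu_h+z\in\R^d,\qquad \Pr(h=i)=w_i\quad(i\in[k]),\qquad z\sim\N(0,I),
\]
where $z$ is independent of $h$ and $\|\mu_i\|\le b_{\max}$. The numbers $k$ and $b_{\max}$ are fixed, and $d\to\infty$. Up to an orthogonal transformation, the mixture is described by its \emph{shape}
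\[
\theta:=(w,G),\qquad G_{ij}:=\langle\mu_i,\mu_j\rangle .
\]
Let $\Theta$ be the compact set of all shapes. It includes those with zero weights or singular $G$.

For a tree $T$ with $|T|\ge2$ vertices, give the vertices independent labels $h_v\sim w$, and define the \emph{tree moment}
\[
\tau_T(\theta):=\E\prod_{\{u,v\}\in T}G_{h_uh_v}.
\]
Equivalently, place the tensor $\sum_iw_i\mu_i^{\otimes j}$ at each vertex of degree $j$ and contract along the edges.

A tree moment on $t$ vertices can be estimated once $n\gg d^{1-1/t}$ (Theorem~\ref{thm:moments}). Our main result is that the sample contains no other information about the shape. For testing any two shapes when $n\le d^{1-\eps}$, it is asymptotically worth exactly one observation of each $\tau_T$ in independent Gaussian noise of variance $|\Aut T|\,d^{|T|-1}/n^{|T|}$ (Theorem~\ref{thm:tv}). The sample complexity of an invariant is therefore decided by the size of the trees needed to determine it (Theorem~\ref{thm:estimator}). For the weights of a generic mixture, this size is asymptotically half of what the whole shape requires (Theorem~\ref{thm:orders}).

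\paragraph{Related work.}
Guarantees for estimating the whole mixture, such as the minimax rate $(d/n)^{1/4}+n^{-1/(4k-2)}$ of \citet{DWYZ23}, are informative only when $n\gg d$. The closest precedent for sublinear estimation is due to \citet{KV18}. They estimate the noise level in linear regression from statistics indexed by paths, with errors of order $(d^{t-1}/n^t)^{1/2}$, and they prove lower bounds for that problem. \citet{BCL11} estimate $k$-block network models from counts of acyclic patterns with $O(k^2)$ vertices. Hermite polynomials indexed by graphs are used to study clustering of Gaussian mixtures by \citet{CV26}.

The main difficulty here is the lower bound. Second moment and cycle counting arguments \citep{BMVVX18,BM22} compare a planted model with pure noise. In our problem, both hypotheses are typically distinguishable from pure noise once $n\gg\sqrt d$. For such planted-versus-planted problems, \citet{RSWY23}, building on \citet{SW22}, rule out tests given by low-degree polynomials; see also \citet{SGSW26}. Lemma~\ref{lem:ratio} adapts their calculation, including their observation that matching tree moments removes the tree terms.

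The new step is the passage from polynomials to all tests. We show that each model has a nearly polynomial posterior mean, and we compare the two polynomials through the score matching identity of \citet{Hyv05}. The models are then compared as diffusions, as in the analysis of sampling algorithms \citep{EMS22,CCLLSZ23}. To our knowledge, neither the exact testing error nor the sample complexity of the weights has been determined before.

\section{Moment-based testing and estimation}

This section constructs estimators of the tree moments, states their optimality, and derives the consequences for estimation. Throughout, $C$ denotes constants that do not depend on $n$, $d$, or the shapes in $\Theta$.

Write the sample as the $n\times d$ matrix $X=S+Z$, with rows $x_a=\mu_{h_a}+z_a$. Let $\xi$ be an $n\times d$ matrix of variables with rows $\xi_a$. For a polynomial $p=\sum_\nu p_\nu\xi^\nu$, let $\wt p$ be obtained by replacing each monomial with the corresponding product of monic Hermite polynomials. Then
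\begin{equation}\label{eq:hermite}
\|p\|^2:=\sum_\nu\nu!\,p_\nu^2=\E\,\wt p(Z)^2,\qquad
\wt p(S+Z)=\wt{p(S+\cdot)}(Z),\qquad \E[\wt p(X)\mid S]=p(S).
\end{equation}
For a copy $H$ of $T$ in the complete graph on $[n]$, put $p_H:=\prod_{\{a,b\}\in H}\langle\xi_a,\xi_b\rangle$. Let $\hat\tau_T(X)$ be the average of $\wt p_H(X)$ over all copies. For fixed $T$ it is computable in polynomial time.

\begin{theorem}[Observable tree moments]\label{thm:moments}
Let $t=|T|\le n\le d$. For every mixture of shape $\theta$,
\[
\E\,\hat\tau_T(X)=\tau_T(\theta),\qquad
\Var\hat\tau_T(X)\le C\frac{d^{t-1}}{n^t},\qquad
\Var\bigl(\hat\tau_T(X)-\hat\tau_T(Z)\bigr)\le C\frac nd\cdot\frac{d^{t-1}}{n^t}.
\]
\end{theorem}
\begin{proof}
The first claim follows from \eqref{eq:hermite}. Expand $p_H(S+\xi)$ by assigning either a mean or a variable to each end of each edge. A term in which $e$ edges have variables at both ends has squared norm at most $Cd^e$.

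Condition on $(h_a,z_a)$ for $a$ in a set $A$ of $j\ge1$ vertices. Only terms whose variables all lie in $A$ survive, and these have $e\le j-1$ because $H$ is acyclic. By Cauchy--Schwarz, two copies sharing exactly $j$ vertices have covariance at most $Cd^{j-1}$. Such pairs form a fraction at most $Cn^{-j}$ of all pairs, and disjoint copies are independent. Summing over $j\le t$ gives the second claim.

Subtracting $\wt p_H(Z)$ removes the only term with $e=t-1$. The bound for $j=t$ then improves to $Cd^{t-2}$, which gives the third claim.
\end{proof}

Let $P_\theta$ be the law of $X$ when the means have shape $\theta$ and a uniformly random orientation. By invariance, $1-\TV(P_\theta,P_{\theta'})$ is the minimax sum of the two error probabilities for testing shape $\theta$ against shape $\theta'$. Define
\[
\sigma_T^2:=\frac{n^{|T|}}{|\Aut T|\,d^{|T|-1}},\qquad
\rho(\theta,\theta')^2:=\sum_T\sigma_T^2\bigl(\tau_T(\theta)-\tau_T(\theta')\bigr)^2,
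\]
where the sum is over isomorphism classes of trees. By Cayley's formula, $\sum_{|T|=j}1/|\Aut T|\le e^j$. Hence the trees with $j$ vertices contribute at most $d(Cn/d)^j$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[Exact testing error]\label{thm:tv}
Fix $\eps\in(0,1/2]$. As $d\to\infty$, uniformly over $\theta,\theta'\in\Theta$ and $n\le d^{1-\eps}$,
\[
\TV(P_\theta,P_{\theta'})=2\Phi\bigl(\rho(\theta,\theta')/2\bigr)-1+o(1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:tv}. It shows that a test linear in the $\hat\tau_T$ is asymptotically optimal.

Now let $\psi$ be a non-constant continuous map from $\Theta$ to a metric space. Two examples are the sorted vector of weights and the shape modulo relabeling. The \emph{order} of $\psi$ at $\theta$ is the least $t$ such that, for all $\theta'\in\Theta$,
\[
\tau_T(\theta')=\tau_T(\theta)\ \text{ for all }|T|\le t
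\quad\Longrightarrow\quad\psi(\theta')=\psi(\theta).
\]
The order is infinite if there is no such $t$. An estimator is \emph{consistent at $\theta$} if it converges in probability to $\psi(\theta)$, uniformly over the orientation of the means.

\begin{theorem}[Moment-based estimator]\label{thm:estimator}
Suppose $\psi$ has finite order $t$ at $\theta$. Fix any $m\ge t$, and let $\hat\theta$ minimize $\sum_{|T|\le m}\sigma_T^2(\hat\tau_T(X)-\tau_T(\cdot))^2$ over $\Theta$.
\begin{enumerate}
\item If $d^{1-1/t}\ll n\le d$, then $\psi(\hat\theta)$ is consistent at $\theta$.
\item There is a $\theta'\in\Theta$ such that no estimator with $n=O(d^{1-1/t})$ is consistent at both $\theta$ and $\theta'$.
\end{enumerate}
If the order is infinite, the second claim holds for every $t\ge2$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:moments}, the objective at $\theta$ is bounded in probability, and hence so is its minimum. The triangle inequality gives $\sigma_T(\tau_T(\hat\theta)-\tau_T(\theta))=O_P(1)$ for $|T|\le m$. Since $\sigma_T\to\infty$ for $|T|\le t$, the first claim follows from compactness of $\Theta$.

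For the second claim, choose $\theta'$ with $\psi(\theta')\ne\psi(\theta)$ and with the same moments as $\theta$ for all $|T|<t$. Then $\rho^2\le\sum_{j\ge t}d(Cn/d)^j=O(1)$. By Theorem~\ref{thm:tv}, $\TV(P_\theta,P_{\theta'})$ is bounded away from one.
\end{proof}

It remains to compute orders. Let $r(s)$ be the number of rooted trees with at most $s$ vertices, and let $u(t)$ be the number of trees with between $2$ and $t$ vertices. By \citet{Ott48}, $r(s)\asymp\alpha^ss^{-3/2}$ and $u(t)\asymp\alpha^tt^{-5/2}$, where $\alpha=2.955\ldots$. A property holds for \emph{generic} $\theta$ if it holds in the interior of $\Theta$ outside a proper algebraic subset.

\begin{theorem}[Generic orders]\label{thm:orders}
The following hold for generic $\theta$.
\begin{enumerate}
\item The order of the weights is $4$ for $k=2$, and is $(1+o(1))\log_\alpha k$ as $k\to\infty$.
\item The order $t$ of the shape satisfies
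\[
\min\{j:u(j)\ge(k^2+3k-2)/2\}\ \le\ t\ \le\ 2\min\{s:r(s)\ge k\}.
\]
Thus $t=4$ for $k=2$, $t=6$ for $k=3,4$, and $t=8$ for $k=6,7,8$. In general, $t=2\log_\alpha k+O(\log\log k)$.
\end{enumerate}
The lower bounds are witnessed by shapes $\theta'$ arbitrarily close to $\theta$.
\end{theorem}

The proof is in Appendix~\ref{app:orders}.

\begin{remark}\label{rem:two}
For $k=2$ the estimator of the weights has a closed form. Put $g_i:=\langle\mu_i,\E x\rangle$. The star with $j$ edges has tree moment $\E g_h^j$, so the central moments $c_2,c_3$ of $g_h$ can be estimated when $n\gg d^{3/4}$. If $w_1w_2>0$ and $g_1\ne g_2$, then $w_1w_2=c_2^3/(c_3^2+4c_2^3)$.
\end{remark}

\section{Discussion}

\paragraph{Non-degeneracy and the origin.}
Every tree has a leaf, so all tree moments vanish when $\E x=0$. Sublinear estimation uses both the asymmetry of the mixture about the origin and the bound on the norms of the means. With positive weights, the linear independence condition of \citet{HK13} excludes $\E x=0$, but it does not guarantee a finite order. For example, orthonormal means with equal weights have $\tau_T=k^{1-|T|}$, and so does a single Gaussian whose mean has squared norm $1/k$. By Theorem~\ref{thm:tv}, these two models are indistinguishable when $n\le d^{1-\eps}$. For graphs, equality of all tree homomorphism counts is equivalent to indistinguishability by color refinement \citep{Dvo10}.

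\paragraph{Unknown variances.}
The first claim of Theorem~\ref{thm:estimator} also holds when the common variance is unknown. Averaging $\|x_a\|^2/d$ over half of the sample estimates it with relative error $O_P((nd)^{-1/2})$. After rescaling, the law of the other half is contiguous to the unit variance model, so consistency is preserved. If instead the variances are fixed and pairwise distinct, then $\|x_a\|^2/d$ reveals the label of $x_a$, and the weights can be found by counting.

\paragraph{Remaining questions.}
Our results take $d\to\infty$ with $k$ fixed, and we have not tracked the dependence of the constants on $k$. Theorem~\ref{thm:tv} does not cover $n=d^{1-o(1)}$. The exact generic orders for every $k$ also remain open. By Theorem~\ref{thm:estimator}, finding them is a purely algebraic problem.

\appendix

\section{Analysis of the testing problem}\label{app:tv}

This section proves Theorem~\ref{thm:tv}.

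\subsection{Notation and reductions}

Consider any sequence $(n,\theta,\theta')$ indexed by $d$. If $n\le\lceil d^{1/3}\rceil$, then $\rho\to0$. Since $\TV$ is monotone in $n$, we may assume $n\ge d^{1/3}$. Passing to a subsequence, we may also assume $\rho\to\rho_*\in[0,\infty]$.

Put $y_{ab}:=\langle\xi_a,\xi_b\rangle/d$ for $a\ne b$, and $y_{aa}:=\|\xi_a\|^2/(2d)$. For a multigraph $H$ on $[n]$ with loops allowed, let $y^H$ be the product of $y_e$ over its edges, and let $H!$ be the product of the factorials of its edge multiplicities. Define
\[
\lambda:=\sum_{|T|\le1/\eps}\bigl(\tau_T(\theta)-\tau_T(\theta')\bigr)\sum_{H\cong T}y^H,
\qquad \Lambda:=\wt\lambda(X)-\E_{\theta'}\wt\lambda(X).
\]
Trees with $|T|>1/\eps$ contribute $o(1)$ to $\rho^2$. Also, $\sum_{H\cong T}\wt{y^H}$ is a deterministic multiple $(1+o(1))\sigma_T^2$ of $\hat\tau_T$. By Theorem~\ref{thm:moments}, $\Lambda$ has standard deviation at most $C\rho$ under both hypotheses, and its mean under $P_\theta$ is $(1+o(1))\rho^2+o(1)$. Chebyshev's inequality settles the case $\rho_*=\infty$. From now on, $\rho_*<\infty$.

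We replace the uniform orientation by a Gaussian one. Choose $\nu_1,\dotsc,\nu_k\in\R^k$ with Gram matrix $G$. Set $\mu_i:=\Gamma\nu_i$, where $\Gamma\in\R^{d\times k}$ has independent $\N(0,1/d)$ entries. Let $P$ be the resulting law of $X$. Primes denote the corresponding objects for $\theta'$.

In the polar decomposition $\Gamma=U(\Gamma^\t\Gamma)^{1/2}$, the isometry $U$ is uniform, and $\E\|\Gamma-U\|\le\E\|\Gamma^\t\Gamma-I\|\le C/\sqrt d$. Comparing the two Gaussian laws given $(\Gamma,h)$ yields
\begin{equation}\label{eq:haar}
\TV(P,P_\theta)\le C\sqrt{n/d}=o(1).
\end{equation}

We use the following standard facts \citep{Jan97}. Here $B$ is a Brownian motion in $\R^{n\times d}$ with $B_1=Z$, and a dot denotes the entrywise inner product.
\begin{enumerate}
\item[(G1)] For polynomials of bounded degree, $\|pq\|\le C\|p\|\|q\|$. On Wiener chaos of bounded order, the $L^p$ norms with $1\le p<\infty$ are equivalent, with dimension-free constants.
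\item[(G2)] If $\Delta(Z)$ is a polynomial vector field of degree at most $D$, then $Z\cdot\Delta-\dv\Delta$ has mean zero and second moment at most $(D+1)\E\|\Delta\|^2$.
\item[(G3)] Let $q$ be a function of $S+Z$, or of the path $(sS+B_s)_{s\le1}$, that is square integrable for each fixed $S$. Let $\phi(S)$ be its mean. By the Cameron--Martin formula, $p(\partial)\phi(S)=\E[q\,\wt p(Z)\mid S]$.
\end{enumerate}

\subsection{Structure of the moments}

Let $M(\xi):=\E e^{\xi\cdot S}$. Write $f_{\le D}$ for the Taylor polynomial of $f$ of degree $D$ in $\xi$.

\begin{lemma}[Ratio of generating functions]\label{lem:ratio}
Fix $D$ and put $R:=(M/M')_{\le D}$. Then $\E\phi(S)=\E'[R(\partial)\phi(S)]$ for every polynomial $\phi$ of degree at most $D$. Moreover, $\|R\|\le C$ and $\|R-(e^\lambda)_{\le D}\|\to0$.
\end{lemma}
\begin{proof}
The first claim holds because $\E\phi(S)=M(\partial)\phi(0)$.

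Integrating over $\Gamma$ gives $M=\E_h\exp(\sum_{a\le b}G_{h_ah_b}y_{ab})$. Hence $\log M=\sum_H\kappa_Hy^H/H!$, where $\kappa_H$ is the joint cumulant of the variables $G_{h_ah_b}$ over the edges of $H$. It depends only on the isomorphism type of $H$, and it vanishes when $H$ is disconnected.

Fix a type with $v$ vertices and $e$ edges. Each $y^H$ of this type has squared norm at most $Cd^{-e}$, and those with different vertex sets are orthogonal. Their sum therefore has squared norm at most $Cn^v/d^e$. This is $o(1)$ for every connected type except trees with $v\le1/\eps$.

For a tree, $\kappa_T$ equals $\tau_T$ plus a polynomial in the moments of smaller trees $T'$. Since $\sigma_T\le C\sqrt{n/d}\,\sigma_{T'}$ and $\rho$ is bounded, replacing $\kappa_T-\kappa'_T$ by $\tau_T(\theta)-\tau_T(\theta')$ costs $o(1)$ in norm. Thus $\|(\log(M/M')-\lambda)_{\le D}\|\to0$ and $\|\lambda\|\le C$. Exponentiate using (G1).
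\end{proof}

Let $H_j$ be the monic Hermite polynomial for the variance $\rho_*^2$, so that $\sum_jH_j(x)/j!=e^{x-\rho_*^2/2}$.

\begin{lemma}[Normal approximation]\label{lem:clt}
The variable $\wt\lambda(Z)$ converges to $\N(0,\rho_*^2)$ with all moments, and $\wt{\lambda^j}(Z)-H_j(\wt\lambda(Z))\to0$ in $L^2$ for each $j$. Furthermore, $\Lambda$ converges in law to $\N(\rho_*^2,\rho_*^2)$ under $P$ and to $\N(0,\rho_*^2)$ under $P'$.
\end{lemma}
\begin{proof}
Expand $\E\prod_i\wt{\lambda^{j_i}}(Z)$ by Wick's formula. A term consists of a tree copy for each occurrence of $\lambda$, together with a perfect matching of the ends of their edges. Matched ends must have the same sample index and belong to different factors $i$. Suppose the trees have $v$ vertices and $e$ edges in total. The term equals $d^{c-e}$ times its coefficient, where $c$ counts the cycles formed by the edges and the matching. Since $\rho$ is bounded, the coefficient is $O(n^{-v/2}d^{e/2})$.

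Every index that occurs is used by at least two copies, so there are at most $v/2$ indices. Every cycle contains at least two edges, so $c\le e/2$. The terms in which either inequality is strict sum to $O(1/n)$. In the other terms, connectedness forces the copies to coincide in pairs, and each pair contributes $\rho_*^2+o(1)$ after summation. The limit is therefore Wick's formula for $\E\prod_iH_{j_i}(\zeta)$ with $\zeta\sim\N(0,\rho_*^2)$. This proves the first two claims.

By Theorem~\ref{thm:moments}, $\Lambda-\E\Lambda-\wt\lambda(Z)\to0$ in $L^2$ under $P_\theta$ and under $P_{\theta'}$. The last claim now follows from \eqref{eq:haar}.
\end{proof}

\subsection{Polynomial approximation of the posterior mean}

For $s\in(0,1]$, let $x:=\sqrt s\,S+Z\in\R^{n\times d}$ and $m_s(x):=\E[S\mid x]$. The proof of the next lemma eliminates one label at a time, in the manner of the cavity method.

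\begin{lemma}[Polynomial posterior mean]\label{lem:approx}
There is a constant $D$, and there are polynomial maps $f_s$ of degree at most $D$ with coefficients continuous on $0\le s\le1$, such that $\|m_s-f_s\|_{L^4}\le C/d$ for all $s$.
\end{lemma}
\begin{proof}
Given the labels $h=(h_1,\dotsc,h_n)$, the columns of $x$ are independent $\N(0,I+sK)$ vectors, where $K_{ab}:=G_{h_ah_b}/d$. Note that $\|K\|_{\rm op}\le Cd^{-\eps}$. Put $Y:=xx^\t/d-I$.

A \emph{diagram} is a multigraph of bounded size, with solid and dashed edges, in which every component contains a root. The roots carry fixed indices in $[n]$. Its value is
\[
\sum_\iota c_\iota(h)\,d^{-\#\{\text{dashed edges}\}}\prod_{\{u,v\}\text{ solid}}Y_{\iota(u)\iota(v)} .
\]
Here $\iota$ ranges over all assignments of indices to the other vertices. The coefficient $c_\iota$ is any function of the labels $h_{\iota(v)}$ with $|c_\iota|\le C$. Products of diagrams are diagrams.

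\smallskip\noindent\emph{Step 1: a diagram with $e$ edges has $L^p$ norm at most $Cd^{-\eps e/2}$ for each fixed $p$.}
By taking even powers, it suffices to bound its expectation given $h$. Define the rank of a set of edges as the size of a spanning forest. We claim that a joint cumulant of $j$ entries of $Y$ is at most $C\min\{d^{-j/2},d^{-\text{rank}}\}$ in absolute value.

For $j=1$ the cumulant is an entry of $sK$. For $j\ge2$ it is $d^{1-j}$ times a sum over cyclic arrangements of the $j$ edges. Each summand is a product of entries of $I+sK$ linking consecutive edges. If all these entries are diagonal, the edges form a closed walk and have rank at most $j-1$. Otherwise there is a further factor $O(1/d)$. This proves the claim.

At most $Cn^v$ assignments $\iota$ use exactly $v$ indices other than those of the roots. For such an assignment, the image of the diagram has rank at least $v$. Rank is subadditive, so the moment--cumulant formula bounds the expected summand by $C\min\{d^{-e/2},d^{-v}\}\le Cd^{-\eps e/2}d^{-(1-\eps)v}$. Summing and using $n\le d^{1-\eps}$ completes this step.

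\smallskip\noindent\emph{Step 2: the conditional law of one label.}
Let $\pi_a(i):=\Pr(h_a=i\mid x,(h_b)_{b\ne a})$. We claim that for any fixed $\beta$ and $p$, the difference $\pi_a(i)-w_i$ is within $Cd^{-\beta}$ in $L^p$ of a sum of boundedly many diagrams rooted at $a$, each with at least one edge.

Up to a term free of $h$, the log density of $x$ given $h$ is
\[
\frac d2\sum_{j\ge1}(-1)^{j-1}s^j\Bigl(\tr(K^jY)+(1-1/j)\tr K^j\Bigr).
\]
Since $\|K\|_{\rm op}\le Cd^{-\eps}$, truncation at a large constant $j$ costs any prescribed power of $1/d$ in $L^p$, for each value of $h_a$. Expand the traces as sums over indices. Discard the terms in which $a$ does not occur, since they do not affect $\pi_a$. Group the others by the first position of $a$, and place the root there.

The term $d\tr(K^jY)$ gives paths with one solid edge and $j-1$ dashed edges. The term $d\tr K^j$, which is present only for $j\ge2$, gives paths with $j-1$ dashed edges. Let $L_i$ be the sum of these diagrams with $h_a$ set to $i$. Up to the truncation error, $\pi_a(i)=w_ie^{L_i}/\sum_lw_le^{L_l}$. This function of $L$ has bounded derivatives of every order, uniformly in $w$. Also $\|L_i\|_{L^p}\le Cd^{-\eps/2}$ for every $p$, by Step 1. A Taylor expansion of constant order proves the claim.

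\smallskip\noindent\emph{Step 3: eliminating the labels.}
We claim that for every diagram $A$ and fixed $\beta$ and $p$, the function $\E[A\mid x]$ is within $Cd^{-\beta}$ in $L^p$ of a polynomial in $x$ of bounded degree. If $A$ has at least $2\beta/\eps$ edges, the zero polynomial works by Step 1. We proceed by downward induction on the number of edges.

Revealing the labels vertex by vertex under the prior gives $c_\iota=\E c_\iota+\sum_vc_{\iota,v}$. Each $c_{\iota,v}$ is bounded and averages to zero over $h_{\iota(v)}\sim w$. The constants $\E c_\iota$ contribute a polynomial in $x$. For the other terms, with $a=\iota(v)$,
\[
\E[c_{\iota,v}\mid x]=\E\Bigl[\sum_i(\pi_a(i)-w_i)\,c_{\iota,v}|_{h_a=i}\Bigm|x\Bigr].
\]
Substitute the expansion from Step 2, with enough accuracy to absorb the polynomially many assignments $\iota$. This attaches at least one new edge at $v$. Up to the allowed error, what remains is the conditional expectation of boundedly many diagrams with more edges than $A$. The induction hypothesis applies to them.

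\smallskip
Finally, $m_s=\sqrt s\,\E[K(I+sK)^{-1}\mid x]\,x$. Truncate the geometric series. Each entry of $K^j$ is a diagram with two roots, so Step 3 and H\"older's inequality give $f_s$. Its coefficients are polynomials in $\sqrt s$.
\end{proof}

\subsection{Comparison of the two approximations}

Lemma~\ref{lem:approx} gives $f_s$ for $\theta$ and $f'_s$ for $\theta'$. Each is known to be accurate only under its own model. Put $\Delta_s:=f_s-f'_s$.

\begin{lemma}[Bounded difference]\label{lem:drift}
For all $s\in(0,1]$, both $\E\|\Delta_s(x)\|^2$ and $\E'\|\Delta_s(x)\|^2$ are at most $C$.
\end{lemma}
\begin{proof}
Drop the subscript $s$, and let $\eta^2$ be the larger of the two quantities. Consider the polynomial
\[
q(x):=x\cdot\Delta-\dv\Delta-\sqrt s\,f'\cdot\Delta ,
\]
of degree at most $2D$. By (G2) and Lemma~\ref{lem:approx},
\[
\E q=\sqrt s\,\E[(m-f')\cdot\Delta]\ge\sqrt s\,\bigl(\E\|\Delta\|^2-C\eta/d\bigr),\qquad|\E'q|\le C\sqrt s\,\eta/d .
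\]
Apply Lemma~\ref{lem:ratio} with degree $2D$, and put $R_s(\xi):=R(\sqrt s\,\xi)$. Every term of $R-1$ has degree at least two, so $\|R_s-1\|\le Cs$. By (G3),
\[
\E q-\E'q=\E'\bigl[q\,(\wt R_s(Z)-1)\bigr].
\]
Under the primed model,
\[
q=\E'[Z\cdot\Delta-\dv\Delta\mid x]+\sqrt s\,(m'-f')\cdot\Delta .
\]
The first term has $L^2$ norm at most $C\eta$, by Jensen's inequality and (G2) applied given $S$. The second has $L^{4/3}$ norm at most $C\eta/d$. H\"older's inequality and (G1) now give $|\E q-\E'q|\le Cs\eta$. Therefore $\E\|\Delta\|^2\le C\eta$. Exchanging the models gives $\E'\|\Delta\|^2\le C\eta$, and so $\eta\le C$.
\end{proof}

\subsection{Overall error analysis}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
By \eqref{eq:haar}, it suffices to treat $P$ and $P'$. By Lemma~\ref{lem:clt}, thresholding $\Lambda$ gives $\liminf\TV(P,P')\ge2\Phi(\rho_*/2)-1$. We prove the reverse inequality.

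\smallskip\noindent\emph{An approximate likelihood ratio.}
Let $\PP$ and $\PP'$ be the laws of the path $X_s:=sS+B_s$, $0\le s\le1$, whose endpoint is $X$. Evaluate $m_s$ and $f_s$ at $X_s/\sqrt s$. For a drift $f$, put
\[
\mathcal E(f):=\exp\Bigl(\int_0^1f_s\cdot dX_s-\frac12\int_0^1\|f_s\|^2ds\Bigr).
\]
By the innovations theorem \citep[Chapter 7]{LS01}, $\PP$ has density $\mathcal E(m)$ with respect to Wiener measure, and $W_s:=X_s-\int_0^sm_u\,du$ is a Brownian motion under $\PP$.

Let $\QQ$ and $\QQ'$ have densities $\mathcal E(f)$ and $\mathcal E(f')$. Their masses are at most one, since positive local martingales are supermartingales. By Lemma~\ref{lem:approx},
\begin{equation}\label{eq:close}
\log\frac{d\PP}{d\QQ}=\int_0^1(m_s-f_s)\cdot dW_s+\frac12\int_0^1\|m_s-f_s\|^2ds\ \longrightarrow\ 0\quad\text{in }L^1(\PP).
\end{equation}
The same holds with primes. Together with the bound on its mass, this shows that $\QQ'$ is within $o(1)$ of $\PP'$ in total variation. Define
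\[
\ell:=\log\frac{d\QQ}{d\QQ'}=\int_0^1\Delta_s\cdot dW'_s+\int_0^1\Delta_s\cdot(m'_s-f'_s)\,ds-\frac12\int_0^1\|\Delta_s\|^2ds .
\]
By Lemma~\ref{lem:drift}, $\E'|\ell|\le C$. Since $\ell=\log\mathcal E(f)-\log\mathcal E(f')$, for fixed $S$ it lies in the Wiener chaos of $B$ of order at most $2D$. Applying (G1) given $S$, we obtain for every function $\varphi$ of $Z$,
\begin{equation}\label{eq:pair}
|\E'[\ell\,\varphi(Z)]|\le C\,\E'|\ell|\,\|\varphi\|_{L^2}\le C\|\varphi\|_{L^2}.
\end{equation}

\smallskip\noindent\emph{A sharp entropy bound.}
The mean of $\ell$ given $S$ is a polynomial in $S$ of degree at most $2D$. Lemma~\ref{lem:ratio}, (G3), and \eqref{eq:pair} give, for every fixed $J\ge2D$,
\[
\E\,\ell=\E'\Bigl[\ell\sum_{j\le J}\wt{\lambda^j}(Z)/j!\Bigr]+o(1).
\]
Terms of degree above $2D$ contribute nothing here, by (G3).

Put $g:=\min\{\exp(\wt\lambda(Z)-\rho_*^2/2),A\}$ for a constant $A$, and fix $\delta>0$. By Lemma~\ref{lem:clt}, if $J$ and $A$ are large, the sum above is eventually within $\delta$ of $g$ in $L^2$. By \eqref{eq:pair}, $\E\,\ell\le\E'[\ell g]+C\delta+o(1)$.

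Since $g$ is bounded, the primed version of \eqref{eq:close} lets us replace $\ell$ on the right by $\ell^\circ:=\log(d\QQ/d\PP')$. Now use $\ell^\circ g\le g\log g-g+e^{\ell^\circ}$ and $\E'e^{\ell^\circ}\le1$. Letting $d\to\infty$, then $A\to\infty$, then $\delta\to0$ gives $\limsup\E\,\ell\le\rho_*^2/2$. By \eqref{eq:close},
\begin{equation}\label{eq:kl}
\limsup\KL(\PP\,\|\,\QQ')\le\rho_*^2/2 .
\end{equation}
This remains true after normalizing $\QQ'$.

\smallskip\noindent\emph{Conclusion.}
Let $I_d\in\{0,1\}$ be an optimal test between $P$ and $P'$. Along a subsequence, $(\Lambda,I_d)$ has a limit law $\omega$ under $P$ and a limit law $\omega'$ under $P'$. It also has the limit $\omega'$ under $\QQ'$. By \eqref{eq:kl}, data processing, and lower semicontinuity, $\KL(\omega\|\omega')\le\rho_*^2/2$.

By Lemma~\ref{lem:clt}, the first marginals already have divergence exactly $\rho_*^2/2$. The chain rule shows that the conditional law of the second coordinate is the same under $\omega$ and $\omega'$. Hence $\TV(\omega,\omega')$ equals the distance between the first marginals, which is $2\Phi(\rho_*/2)-1$. This bounds every limit point of $\TV(P,P')$.
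\end{proof}

\section{Identifiability from small trees}\label{app:orders}

This section proves Theorem~\ref{thm:orders}. Let $\mathbb A_k$ be the affine space of pairs $(w,G)$ with $\sum_iw_i=1$ and $G$ symmetric. Here $W$ denotes $\diag(w)$.

For a rooted tree $T$, define $f_T\in\R^k$ as the entrywise product of the vectors $GWf_{T'}$, over the subtrees $T'$ rooted at the children of its root. A single vertex gives the all-ones vector. Then $\tau_T=w^\t f_T$. List the rooted trees as $T_1,T_2,\dotsc$ in order of size, and put $F:=[f_{T_1}|\dotsb|f_{T_k}]$. The same recursion defines the elementary weights of Runge--Kutta methods, and the next lemma is an analogue of their independence \citep{But08}.

\begin{lemma}[Independence]\label{lem:indep}
The polynomial $\det F$ does not vanish identically on $\mathbb A_k$.
\end{lemma}
\begin{proof}
The case $k=1$ is trivial. By induction, take a point of $\mathbb A_{k-1}$ where $F$ and $W$ are invertible. Add a component of weight zero, which leaves the first $k-1$ entries of every $f_T$ unchanged. By choosing the new row of $G$, we can give arbitrary values to $\zeta_j:=(GWf_{T_j})_k$ for $j<k$. The last row of the new $F$ consists of $k$ distinct monomials in the $\zeta_j$. In the new determinant, the coefficient of the last monomial is the old determinant, which is nonzero.
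\end{proof}

The next lemma applies the spectral decomposition of \citet[Theorem 2]{HK13} to tree moments.

\begin{lemma}[Recovery of the shape]\label{lem:shape}
Suppose $r(s)\ge k$, the weights are positive, $F$ is invertible, and $g:=Gw$ has distinct entries. Then the tree moments with $|T|\le2s$ determine $\theta$ in $\Theta$ up to relabeling.
\end{lemma}
\begin{proof}
Each entry of
\[
B_0:=F^\t WF,\qquad B_1:=F^\t W\diag(g)F,\qquad B_2:=F^\t WGWF
\]
is either $1$ or the moment of a tree with at most $2s$ vertices. The matrix $O:=W^{1/2}FB_0^{-1/2}$ is orthogonal, and $B_0^{-1/2}B_1B_0^{-1/2}=O^\t\diag(g)O$. Its unit eigenvectors $v_i=O^\t e_i$ are determined up to order, because $e_1^\t B_0^{1/2}v_i=\sqrt{w_i}>0$ fixes their signs. This identity gives $w$. Then $v_i^\t B_0^{-1/2}B_2B_0^{-1/2}v_j=\sqrt{w_iw_j}\,G_{ij}$ gives $G$. Any $\theta'\in\Theta$ with the same $B_0$ also has invertible $F$ and $W$, so the same formulas apply to it.
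\end{proof}

For the weights we use the following consequence of \citet[Theorem 1.1]{COV17}. If $q\ge7$ and $k<\binom{N+q}{q}/(N+1)$, then a general sum of $k$ symmetric rank-one tensors of order $q$ on $\mathbb C^{N+1}$ has no other expression as a sum of at most $k$ such tensors.

\begin{lemma}[Recovery of the weights]\label{lem:weights}
Let $q\ge7$ and $N:=r(s)$, and suppose $N\le k<\binom{N+q}{q}/(N+1)$. For generic $\theta$, the weights have order at most $qs+1$.
\end{lemma}
\begin{proof}
Let $p_1,\dotsc,p_k\in\R^N$ be the rows of $GW[f_{T_1}|\dotsb|f_{T_N}]$. Each entry of $\sum_iw_i(1,p_i)^{\otimes q}$ is either $1$ or the moment of a tree with at most $qs+1$ vertices. If this decomposition is unique, it determines the weights. Uniqueness is unaffected by applying an invertible matrix $A\in\R^{N\times N}$ to all the $p_i$. By the cited theorem, it therefore suffices to show that the polynomial map
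\[
(w,G,A)\longmapsto(w,Ap_1,\dotsc,Ap_k)
\]
is a submersion at some point of $\mathbb A_k\times\R^{N\times N}$.

By Lemma~\ref{lem:indep}, choose a point of $\mathbb A_N$ where $G$, $W$, and $F$ are invertible. Add $k-N$ components of weight zero, and take $A=I$. The vectors $p_1,\dotsc,p_N$ form a basis, so varying $A$ moves their images freely. For $i>N$, varying $G_{i1},\dotsc,G_{iN}$ moves $p_i$ freely and changes no other $p_j$. Varying $w$ supplies the remaining directions. The differential is block triangular and onto.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orders}]
Near a generic $\theta$, the map $(\tau_T)_{|T|\le j}$ has constant rank at most $u(j)$, so its fiber is a manifold of codimension at most $u(j)$. If $u(j)<\dim\Theta=(k^2+3k-2)/2$, the shape varies along the fiber. If $u(j)<k-1$, so do the weights. This proves the lower bound for the shape, and shows that the weights have order at least $\log_\alpha k-O(1)$.

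The upper bound for the shape follows from Lemmas~\ref{lem:indep} and~\ref{lem:shape}. The listed values use $r(2),r(3),r(4)=2,4,8$ and $u(3),\dotsc,u(8)=2,4,7,13,24,47$.

For the upper bound on the weights, take $q:=\lceil\sqrt{\log k}\,\rceil$ and the least $s$ with $N=r(s)\ge qk^{1/(q-1)}$. For large $k$ we have $q\ge7$ and $N\le k$, and
\[
\binom{N+q}{q}\Big/(N+1)>N^{q-1}/q!\ge(N/q)^{q-1}\ge k .
\]
By Otter's asymptotics, $s=(\log_\alpha k)/(q-1)+O(\log\log k)$. Lemma~\ref{lem:weights} then bounds the order by $\log_\alpha k+O(\sqrt{\log k}\,\log\log k)$.

Finally, let $k=2$ and $g_1\ne g_2$. The weights have order at most $4$ by Lemma~\ref{lem:shape}. Trees with at most three vertices record only the mean and variance of $g_h$. For any $w'$ near $w$, choose $g'$ near $g$ with the same mean and variance under $w'$. Then choose a symmetric $G'$ near $G$ with $G'w'=g'$. The shape $(w',G')$ matches $\theta$ on these trees, so the order is exactly $4$.
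\end{proof}

\end{document}
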